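\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thv}{\theta_\star}
\newcommand{\Tset}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mcf}{\mathcal{F}}

\title{Optimal rates for the nonparametric maximum likelihood estimator in observation-driven models for counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

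\begin{document}
\maketitle

\begin{abstract}
We study observation-driven models in which the conditional law of each count is a Poisson mixture with a completely unknown mixing distribution. The NBIN-GARCH model is the case of a gamma distribution. From independent counts, a mixing distribution can only be estimated at a logarithmic rate. We show that, in a stationary model with finite mean and tail index $\kappa$, the minimax rate is $n^{-1/(2\kappa+1)}$ for the mixing distribution in Wasserstein distance, and $n^{-\kappa/(2\kappa+1)}$ for the conditional laws in Hellinger distance. Both rates are attained, with no logarithmic loss, by the Maximum Likelihood Estimator (MLE), computed over all mixing distributions jointly with the coefficients of the recursion. No smoothness, sieve, penalty or knowledge of $\kappa$ is needed. When the mixing distribution rules out expanding steps, the minimax Wasserstein rate is $1/\ln n$, and the same estimator attains it.
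\end{abstract}

\section{Introduction}

In an observation-driven model \cite{cox}, each observation is drawn from a law indexed by a state, and the state is updated from the observations. For counts, the basic case is the Poisson INGARCH model \cite{frt}. Douc, Doukhan and Moulines \cite{ddm} proved the consistency of the maximum likelihood estimator (MLE) when the law of the observation given the state is known. Douc, Roueff and Sim \cite{drs} allowed this law to depend on a parameter in a compact set, and the theory was extended to higher orders in \cite{sdr}. The following models motivate such a dependence.

\begin{example}[NBIN-GARCH$(1,1)$ model]\label{ex:nb}
The model of \cite{zhu}, which is the first example of \cite{drs}, can be written as
\begin{equation}\label{eq:nb}
X_{k+1}=\omega+aX_k+bY_k,\qquad Y_k\mid X_k,\Gamma_k,\text{past}\ \sim\ \mathcal P(\Gamma_kX_k).
\end{equation}
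Here $\mathcal P$ is the Poisson law and the unobserved $\Gamma_k$ are i.i.d.\ gamma variables with shape $r$ and scale one. Ergodicity and consistency of the MLE of $(\omega,a,b,r)$ are proved in \cite{drs} under the condition $a+br<1$.
\end{example}

\begin{example}[Mixed Poisson INGARCH models]\label{ex:mp}
The gamma law in \eqref{eq:nb} may be replaced by any law on $\mathbb R_+$; see \cite{cf,sb}. Inverse Gaussian and log-normal laws give other forms of overdispersion. An atom at zero gives zero inflation. A law with finite support gives a finite mixture of regimes.
\end{example}

The choice of this law governs the predictive distribution and the tails of the series, and there is seldom a reason to prefer one family. Existing analyses either fix a parametric family \cite{zhu,drs,sb} or use a quasi-likelihood that avoids estimating the law \cite{cf}. We leave it entirely unknown, and ask how well it can be recovered and whether maximum likelihood does so optimally.

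For independent counts the answer is discouraging. The nonparametric MLE \cite{kw,simar} is consistent, but optimal rates for the mixing law are logarithmic \cite{hengartner,rr}. For laws on a bounded interval, the minimax rate in Wasserstein distance is $\ln\ln n/\ln n$ \cite{miao}.

Feedback changes this answer. In Example~\ref{ex:nb}, let $\kappa>1$ solve $\PE(a+b\Gamma_1)^\kappa=1$. The state exceeds $N^2$ about $nN^{-2\kappa}$ times in a sample of size $n$. At these times, $Y_k/X_k$ reveals $\Gamma_k$ up to an error of order $1/N$. Resolving the mixing law at that scale takes about $N$ such observations, which suggests the rate $1/N=n^{-1/(2\kappa+1)}$. We prove that this is the exact minimax rate, and that the MLE attains it without being told which observations are informative. The rate is that of deconvolution with an ordinary smooth error of degree $\kappa$ \cite{dfm}. Thus the tail index of the series acts as a degree of ill-posedness.

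The closest earlier work concerns random walks in random environment. Diel and Lerasle \cite{dl} estimate the law of the environment through an associated branching process, whose large values play the same role as here. With a moment method and under H\"older conditions, they obtain polynomial upper bounds that depend on the Kesten index; see also \cite{hlm}. The idea that heavy tails give polynomial rates is therefore already present there. The effect of larger or unequal precision in independent samples is studied in \cite{dm,cgc,vinayak}. To our knowledge, what is new here is the exact rate with a matching lower bound, the optimality of the untuned MLE, and the treatment of a state which depends on unknown coefficients.

Section~\ref{sec:def} defines the model and the estimator. Section~\ref{sec:main} states the upper and lower bounds, together with two inequalities for Poisson mixtures on which they rest. Section~\ref{sec:ex} returns to the examples, and Section~\ref{sec:proofs} contains the remaining proofs.

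\section{Definitions and notation}\label{sec:def}

For a probability measure $\mu$ on $\mathbb R_+$, set $m_p(\mu)=\int z^p\mu(\rmd z)$ and
\[
g^\mu(x;y)=\int\rme^{-xz}\frac{(xz)^y}{y!}\,\mu(\rmd z),\qquad x>0,\ y\in\mathbb Z_+ .
\]
We write $g^\mu(x)$ for the law $g^\mu(x;\cdot)$. Fix a rectangle $\Tset=[\omega_-,\omega_+]\times[a_-,a_+]\subset(0,\infty)\times(0,1)$. Let $\Theta$ be the set of pairs $\theta=(\vartheta,\mu)$, where $\vartheta=(\omega,a)\in\Tset$ and $\mu$ is any probability measure on $\mathbb R_+$.

\begin{definition}
The \emph{mixed Poisson INGARCH model} with parameter $\theta$ is given by
\begin{equation}\label{eq:model}
X_{k+1}=\omega+aX_k+Y_k,\qquad Y_k\mid\mcf_{k-1}\sim g^\mu(X_k),
\end{equation}
where $\mcf_k=\sigma(X_{j+1},Y_j:j\le k)$. Only $Y_1,\dots,Y_n$ are observed.
\end{definition}

The coefficient $b$ of \eqref{eq:nb} has been absorbed into the scale of $\mu$, by dividing the state and the intercept by $b$. If $\rho:=a+m_1(\mu)<1$, the model has a unique stationary law $\PP^\theta$; see Section~\ref{sec:ergo}. The observations are drawn from $\PP^{\thv}$, where $\thv=(\vartheta_\star,\mu_\star)$.

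Define $x_1^\vartheta=\omega$ and $x_{k+1}^\vartheta=\omega+ax_k^\vartheta+Y_k$. The MLE is any measurable choice of
\[
\hat\theta_n=(\hat\vartheta_n,\hat\mu_n)\in\mathop{\mathrm{argmax}}_{\theta\in\Theta}\ \sum_{k=1}^n\ln g^\mu(x_k^\vartheta;Y_k).
\]
The maximum is attained. Indeed, moving the mass above $\max_kY_k/\omega_-$ down to this point decreases no term, which reduces the problem to a compact set. For fixed $\vartheta$ the criterion is concave in $\mu$.

Mixing laws are compared in the Wasserstein distance
\[
\W(\mu,\mu')=\sup_{\varphi\ 1\text{-Lipschitz}}\int\varphi\,\rmd(\mu-\mu')=\int_0^\infty\big|\mu([0,z])-\mu'([0,z])\big|\,\rmd z .
\]
For discrete laws, let $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\in[0,2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big|\sum\varphi\,(p-p')\Big|\le h(p,p')\Big(2\sum|\varphi|^2(p+p')\Big)^{1/2}.
\end{equation}
The error on the conditional laws along the sample is measured by
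\[
H_n^2(\theta)=\frac1n\sum_{k=1}^nh^2\big(g^\mu(x_k^\vartheta),\,g^{\mu_\star}(X_k)\big).
\]

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

When the state is large, one step multiplies it approximately by $a+Z$, where $Z\sim\mu$. The rates depend on whether this factor can exceed one. Fix $L>1$ and consider the following assumptions on the true parameter.
\begin{enumerate}[label=(\textsf{A}-\arabic*)]
\item\label{A1} $1/L\le m_1(\mu)\le1-a-1/L$.
\end{enumerate}
\begin{enumerate}[label=(\textsf{B}-\arabic*)]
\item\label{B1} $\int(a+z)^\kappa\mu(\rmd z)=1$ and $m_{\kappa+1}(\mu)\le L$.
\item\label{B2} $\mu([0,1-a])=1$.
\end{enumerate}
For $\kappa\in(1,\infty)$, let $\Theta_\kappa$ be the set of $\theta\in\Theta$ satisfying \ref{A1} and \ref{B1}. Let $\Theta_\infty$ be the set of those satisfying \ref{A1} and \ref{B2}. Lemma~\ref{lem:tail} shows that $\kappa$ is the tail index of the observations.

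\begin{remark}\label{rem:all}
Suppose that $\mu\ne\delta_0$ has finite moments of all orders and that $\rho<1$. The function $s\mapsto\int(a+z)^s\mu(\rmd z)$ is convex, is smaller than one at $s=1$, and tends to infinity unless \ref{B2} holds. So, for $L$ large enough, $\theta$ belongs to $\Theta_\kappa$ for exactly one $\kappa\in(1,\infty]$.
\end{remark}

All stochastic orders are uniform over the class under consideration. That is, $\xi_n=O_P(r_n)$ means
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\thv\in\Theta_\kappa}\PP^{\thv}(|\xi_n|>Kr_n)=0 .
\]

\subsection{Convergence of the MLE}

\begin{theorem}\label{thm:upper}
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa\in(1,\infty)$. Uniformly over $\thv\in\Theta_\kappa$,
\[
\W(\hat\mu_n,\mu_\star)=O_P\big(n^{-1/(2\kappa+1)}\big),\qquad
H_n(\hat\theta_n)+|\hat\vartheta_n-\vartheta_\star|=O_P\big(n^{-\kappa/(2\kappa+1)}\big).
\]
\item Uniformly over $\thv\in\Theta_\infty$, we have $\W(\hat\mu_n,\mu_\star)=O_P(1/\ln n)$.
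\end{enumerate}
\end{theorem}

The estimator depends neither on $\kappa$ nor on $L$. The maximization imposes no condition on the support, the moments or the number of atoms of $\mu$, and no stationarity constraint.

\subsection{Lower bounds}

These rates cannot be improved, even locally and with $\vartheta$ known. Set $r_n=n^{-1/(2\kappa+1)}$ if $\kappa<\infty$, and $r_n=1/\ln n$ if $\kappa=\infty$.

\begin{theorem}\label{thm:lower}
Let $\kappa\in(1,\infty]$ and $(\vartheta_0,\mu_0)\in\Theta_\kappa$, with $\vartheta_0=(\omega_0,a_0)$. Assume that $\mu_0$ dominates a positive multiple of Lebesgue measure on some interval. If $\kappa=\infty$, assume also that $\mu_0([0,\bar z])=1$ for some $\bar z<1-a_0$. Let
\[
\mathsf U_n=\{(\vartheta_0,\mu)\in\Theta_\kappa:\W(\mu,\mu_0)\le r_n\}.
\]
There is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta_n=(\tilde\vartheta_n,\tilde\mu_n)$,
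\begin{equation}\label{eq:lowW}
\sup_{\thv\in\mathsf U_n}\PP^{\thv}\big(\W(\tilde\mu_n,\mu_\star)\ge c\,r_n\big)\ge\tfrac18,
\end{equation}
and, if $\kappa<\infty$,
\begin{equation}\label{eq:lowH}
\sup_{\thv\in\mathsf U_n}\PP^{\thv}\big(H_n(\tilde\theta_n)\ge c\,n^{-\kappa/(2\kappa+1)}\big)\ge\tfrac1{16}.
\end{equation}
\end{theorem}

\begin{remark}
The two rates move in opposite directions. Heavier tails make the mixing law easier to estimate and the conditional laws harder. Both exponents tend to $1/3$ as $\kappa\downarrow1$.
\end{remark}

\begin{remark}
The rate for $\hat\vartheta_n$ is a by-product and is not claimed to be optimal. Stationary models with infinite mean are not covered.
\end{remark}

\subsection{Two inequalities for Poisson mixtures}

The next two results do not involve the dynamics. The first bounds $\W$ by Hellinger distances at all values of the state. Inequalities for a single kernel are given in \cite{nguyen}. Our proof parallels the dyadic bounds for Wasserstein distances in \cite{fg}, with Poisson thinning in place of nested partitions.

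\begin{proposition}\label{prop:inv}
The function $x\mapsto h(g^\mu(x),g^{\mu'}(x))$ is non-decreasing. If $m_2(\mu)\vee m_2(\mu')\le L'$, then, for a constant $C$ depending only on $L'$,
\[
\W(\mu,\mu')\le C\sum_{j\ge0}2^{-j/2}\,h\big(g^\mu(2^j),g^{\mu'}(2^j)\big).
\]
\end{proposition}

\begin{proof}
For $x\le x'$, binomial thinning with probability $x/x'$ maps $g^\mu(x')$ to $g^\mu(x)$ for every $\mu$. Markov kernels contract $h$, which gives the monotonicity.

Let $Z\sim\mu$ and let $\Pi$ be an independent unit Poisson process. Set $T_j=2^{-j}\Pi(2^jZ)$ for $j\ge0$, and $T_{-1}=0$. Then $\PE(T_j-Z)^2=2^{-j}m_1(\mu)$ for $j\ge0$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, it follows that
\[
\int\varphi\,\rmd\mu=\sum_{j\ge0}\PE\big[\varphi(T_j)-\varphi(T_{j-1})\big],\qquad
\PE\big(\varphi(T_j)-\varphi(T_{j-1})\big)^2\le C2^{-j}.
\]
The same holds for $\mu'$. The law of $T_{j-1}$ given $T_j$ does not depend on the mixing law. Hence the Hellinger distance between the two laws of $(T_{j-1},T_j)$ equals $h(g^\mu(2^j),g^{\mu'}(2^j))$. Apply \eqref{eq:cs} to each term.
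\end{proof}

The second result gives upper brackets which are valid for all values of the state at once.

\begin{proposition}\label{prop:br}
Let $p\ge1$, $L'>0$ and $0<q<2p-3/2$. There is $C=C(p,q,L')$ with the following property. For every $N\in\{1,2,4,\dots\}$, the set $\{\mu:m_p(\mu)\le L'\}$ can be partitioned into at most $\rme^{CN}$ sets $B$ such that, for all $x>0$,
\[
\ln\sum_{y\ge0}\sup_{\mu\in B}g^\mu(x;y)\le C\,\ell_{N,q}(x),\qquad
\ell_{N,q}(x):=\ln\Big(1+\Big(\frac{1+x}{N^2}\Big)^{q/2}\Big).
\]
\end{proposition}

The proof combines moment matching, as in \cite{gvdv}, with a precision that varies across scales, as in \cite{bs}. The latter gives the entropy $N$ rather than $N\ln N$.

\section{Examples}\label{sec:ex}

\subsection{NBIN-GARCH and other continuous mixtures}

Remark~\ref{rem:all} and the two theorems give the following statement.

\begin{corollary}
Suppose that $\mu_\star$ has a positive continuous density on $(0,\infty)$ and finite moments of all orders. Suppose also that $\vartheta_\star\in\Tset$ and $a_\star+m_1(\mu_\star)<1$. Let $\kappa>1$ solve $\int(a_\star+z)^\kappa\mu_\star(\rmd z)=1$. Then $\W(\hat\mu_n,\mu_\star)=O_P(n^{-1/(2\kappa+1)})$, and this is the local minimax rate at $\thv$.
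\end{corollary}

This covers gamma, inverse Gaussian and log-normal mixing. In Example~\ref{ex:nb}, $\mu_\star$ is the law of $b\Gamma_1$, and the condition on the mean is exactly the condition $a+br<1$ of \cite{drs}. For instance, $(a,b,r)=(0.2,0.6,1)$ gives $\PE(a+b\Gamma_1)^2=(a+br)^2+b^2r=1$. Then $\kappa=2$, and the rates for $\W$ and $H_n$ are $n^{-1/5}$ and $n^{-2/5}$.

\subsection{Finite mixtures}

Let $\mu_\star=\sum_{i=1}^d\gamma_i\delta_{z_i}$ with positive weights, unknown $d$, and $0<\sum_i\gamma_iz_i<1-a_\star$. If $a_\star+z_i>1$ for one regime, then Theorem~\ref{thm:upper}(i) gives a polynomial rate for the whole mixing law. Otherwise part (ii) applies. These are upper bounds only, since Theorem~\ref{thm:lower} is not stated at finitely supported laws.

\subsection{Normal mixtures and thresholds}

The gain does not occur in the analogues of the other two examples of \cite{drs}. Suppose that the recursion and $X_1$ are known. In a normal mixture GARCH model with proportional components, $Y_k=\sqrt{Z_kX_k}\,\epsilon_k$, so the sample is equivalent to the i.i.d.\ sample $(\sqrt{Z_k}\,\epsilon_k)_{k\le n}$. In a threshold model with conditional law $g^\mu(X_k\wedge\tau)$, the sample can be generated by thinning $n$ i.i.d.\ draws from $g^\mu(\tau)$. In both cases, lower bounds for independent observations remain valid.

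\section{Postponed proofs}\label{sec:proofs}

Positive constants $c,C$ may change from line to line. They may depend on $\kappa$, $L$, $\Tset$ and other fixed quantities, but not on $n$ or on $\thv\in\Theta_\kappa$. A statement holds \emph{with high probability} if, for each $\delta>0$, its constants can be chosen so that it has probability at least $1-\delta$ for all $n\ge n_0(\delta)$ and all $\thv\in\Theta_\kappa$.

On every class, $m_1(\mu_\star)\ge1/L$ and $m_2(\mu_\star)\le L$. The Paley--Zygmund and Markov inequalities give constants $0<z_-<z_+$ such that
\begin{equation}\label{eq:mass}
\mu_\star([z_-,z_+])\ge c .
\end{equation}
The Paley--Zygmund inequality also gives
\begin{equation}\label{eq:pz}
\mathcal P(\lambda)([\lambda/2,\infty))\ge1/6\qquad\text{for }\lambda\ge2 .
\end{equation}

\subsection{Ergodicity and tails}\label{sec:ergo}

We omit the subscript $\star$ in this subsection. Take i.i.d.\ variables $Z_k\sim\mu$ and independent unit Poisson processes $\Pi_k$. The model is realized by $Y_k=\Pi_k(Z_kX_k)$ and $X_{k+1}=\Phi_k(X_k)$, where
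\[
\Phi_k(x)=\omega+ax+\Pi_k(Z_kx).
\]
These maps are non-decreasing and $\PE|\Phi_k(x)-\Phi_k(x')|=\rho|x-x'|$. So the iterates $\Phi_{k-1}\circ\dots\circ\Phi_{k-m}(\omega)$ increase with $m$ and converge in $L^1$ to a stationary solution, with $\PE X_k=\omega/(1-\rho)\le C$. Two solutions started from $x$ and $x'$ at time $1$ satisfy
\begin{equation}\label{eq:couple}
\PE|X_k-X_k'|=\rho^{k-1}|x-x'|,\qquad\PE|Y_k-Y_k'|\le\rho^k|x-x'| .
\end{equation}
In particular the stationary law is unique.

The next lemma is a tail estimate of Kesten--Goldie type \cite{kesten,goldie}. We prove it directly because we need uniform constants and make no non-lattice assumption.

\begin{lemma}\label{lem:tail}
Let $\kappa<\infty$. On $\Theta_\kappa$, we have $\PE[X_1\one_{X_1\ge t}]\le Ct^{1-\kappa}$ for all $t>0$, and
\[
ct^{-\kappa}\le\PP(Y_0\ge t)\le\PP(X_1\ge t)\le Ct^{-\kappa}\qquad\text{for all }t\ge1 .
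\]
\end{lemma}

\begin{proof}
Write $X=X_1$ and $\Phi_1(x)=Ax+\Delta(x)$ with $A=a+Z_1$. The absolute central moment of order $\kappa$ of $\mathcal P(\lambda)$ is at most $C(1+\lambda^{\kappa/2})$. Hence $\|\Delta(x)\|_\kappa\le C\sqrt x$ for $x\ge\omega_-$.

Let $s=1\vee(\kappa-1/2)<\kappa$. By log-convexity, $\PE A^s\le\rho^{(\kappa-s)/(\kappa-1)}\le1-c$. The chain started at $\omega$ therefore satisfies $\|X_{k+1}\|_s\le(1-c)\|X_k\|_s+C\|X_k\|_s^{1/2}$. These norms stay bounded, and monotone convergence gives $\PE X^{\kappa-1/2}\le C$ in the stationary regime.

\emph{Upper bound.} Let $\varphi(x)=x^\kappa\wedge(t^{\kappa-1}x)$. Its derivative is at most $\kappa x^{\kappa-1}$, so H\"older's inequality gives $|\PE\varphi(\Phi_1(x))-\PE\varphi(Ax)|\le Cx^{\kappa-1/2}$. Moreover,
\[
\PE\varphi(Ax)\le x^\kappa\wedge(\rho t^{\kappa-1}x)\le\varphi(x)-(1-\rho)t^{\kappa-1}x\one_{x\ge t}.
\]
By stationarity, $\PE\varphi(\Phi_1(X))=\PE\varphi(X)<\infty$. Thus $(1-\rho)t^{\kappa-1}\PE[X\one_{X\ge t}]\le C$. This gives the upper bounds, since $Y_0\le X_1$.

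\emph{Lower bound.} Let $t\ge\omega_+$. Now let $\varphi$ equal $x^\kappa$ on $[0,t]$ and be continued by its tangent. It is convex and superadditive, and $0\le\varphi(x)\le\kappa t^{\kappa-1}x$. Jensen's inequality given $Z_1$ yields $\PE\varphi(\Phi_1(x))\ge\PE\varphi(Ax)+\omega^\kappa$. Hence
\[
\omega_-^\kappa\le\PE[\varphi(X)-\varphi(AX)].
\]
For $x\le t$, the identity $\PE A^\kappa=1$ gives
\[
\varphi(x)-\PE\varphi(Ax)\le\PE[(Ax)^\kappa\one_{Ax>t}]\le Cx^{\kappa+1}/t .
\]
For $\eta\in(0,1)$, split the range of $X$ at $\eta t$ and $t/\eta$, and use the upper bound on the two outer parts. We obtain
\[
\omega_-^\kappa\le C\eta+C\eta^{\kappa-1}+\kappa\eta^{-1}t^\kappa\,\PP(X>\eta t).
\]
A small fixed $\eta$ gives $\PP(X\ge t)\ge ct^{-\kappa}$ for $t\ge1$. Finally, $\PP(Y_1\ge t)\ge c\,\PP(X\ge2t/z_-)$ by \eqref{eq:mass} and \eqref{eq:pz}.
\end{proof}

Let $R_n(t)=\#\{1\le k<n:Y_k\ge t\}$.

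\begin{lemma}\label{lem:count}
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, then with high probability $R_n(t)\ge cnt^{-\kappa}$ for all $t\in\{1,2,4,\dots\}$ such that $t^\kappa\le cn$.
\item If $\kappa=\infty$, there is a deterministic sequence $t_n\asymp\ln n$ such that $R_n(t_n)\ge n^{9/10}$ with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\chi(y)=1\wedge(y/t-1)^+$, so that $\one_{y\ge2t}\le\chi(y)\le\one_{y\ge t}$. By \eqref{eq:couple}, the function $x\mapsto\PE[\chi(Y_j)\mid X_1=x]$ is $(\rho^j/t)$-Lipschitz for $j\ge1$. As $\chi(Y_0)\le\one_{X_1\ge t}$, Lemma~\ref{lem:tail} gives
\[
|\mathrm{Cov}(\chi(Y_0),\chi(Y_j))|\le\rho^jt^{-1}\PE[(X_1+\PE X_1)\one_{X_1\ge t}]\le C\rho^jt^{-\kappa}.
\]
So $\sum_{1\le k<n}\chi(Y_k)$ has mean at least $cnt^{-\kappa}$ and variance at most $Cnt^{-\kappa}$. Chebyshev's inequality gives $\PP(R_n(t)<cnt^{-\kappa})\le Ct^\kappa/n$. Sum this bound over dyadic $t$.

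(ii) Let $t=2^j$. If $X_k\ge c2^i$, then \eqref{eq:mass} and $y!\le y^y$ give $\PP(Y_k\ge2^i\mid\mcf_{k-1})\ge\rme^{-C2^i}$. Since $X_{k+1}\ge\omega_-\vee Y_k$,
\[
\PP(Y_{k+i}\ge2^i\text{ for }0\le i\le j\mid\mcf_{k-1})\ge\rme^{-C_0t}.
\]
Thus $R_n(t)$ stochastically dominates a binomial variable with $\lfloor(n-1)/(j+1)\rfloor$ trials and success probability $\rme^{-C_0t}$. Take for $t_n$ the largest power of two such that $\rme^{-C_0t_n}\ge n^{-1/20}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:br}}

Let $F(u;y)=\rme^{-u^2}u^{2y}/y!$, so that $g^\mu(x;y)=\int F(\sqrt{xz};y)\,\mu(\rmd z)$.

\begin{lemma}\label{lem:taylor}
If $I\subset\mathbb R_+$ is an interval of length at most $l$, then, for all $j\ge0$,
\[
\sum_y\sup_{u\in I}F(u;y)\le1+2l,\qquad
\frac{l^j}{j!}\sum_y\sup_{u\in I}|\partial_u^jF(u;y)|\le2^{-j}\rme^{8l^2}(1+10l).
\]
\end{lemma}

\begin{proof}
We have $\sum_y|\partial_uF(u;y)|=(2/u)\sum_y|y-u^2|F(u;y)\le2$, which gives the first bound. For complex $w$, we have $|F(w;y)|=\rme^{2(\mathrm{Im}\,w)^2}F(|w|;y)$. Apply Cauchy's estimate on circles of radius $2l$ centered in $I$. On these circles $|w|$ stays in an interval of length at most $5l$, to which the first bound applies.
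\end{proof}

\noindent\textbf{Step 1: the partition.} For $M\in\{1,2,4,\dots,N\}$ and $i\ge0$, set
\[
\delta_M=(M/N)^q,\quad J_M=1+\lceil\log_2(1/\delta_M)\rceil,\quad w_{M,i}=1+i/M,\quad\eta_{M,i}=\frac{\delta_M}{M}\,w_{M,i}^{-3/2}.
\]
Note that $\sum_i\eta_{M,i}\le3\delta_M$. Consider the cells $I_{M,i}=\{z:i\le M\sqrt z<i+1\}$ and the local moments
\[
\mu_{M,i,j}=\int_{I_{M,i}}(M\sqrt z-i)^j\,\mu(\rmd z)\in[0,\mu(I_{M,i})].
\]
Put two measures in the same set when all the integers $\lfloor\mu_{M,i,j}/\eta_{M,i}\rfloor$ with $0\le j<J_M$ agree.

\medskip\noindent\textbf{Step 2: counting.} Let $\beta=2p-3/2>q$. Fix $M$ and $j$, and call these integers $(n_i)_{i\ge0}$. The moment bound gives $\sum_in_iw_{M,i}^\beta\le CM/\delta_M$. Each such sequence thus has weight $\exp(-\delta_M\sum_in_iw_{M,i}^\beta)\ge\rme^{-CM}$. Summing the weights over all sequences shows that their number is at most
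\[
\rme^{CM}\prod_{i\ge0}\big(1-\exp(-\delta_Mw_{M,i}^\beta)\big)^{-1}.
\]
Since $w_{M,i}\ge(i+1)/M$, the logarithm of this number is at most
\[
CM-M\int_0^\infty\ln\big(1-\rme^{-\delta_Mv^\beta}\big)\,\rmd v\le CM\delta_M^{-1/\beta}.
\]
Write $M=2^{-m}N$ and sum over $j$ and $M$. The logarithm of the number of sets is at most $CN\sum_{m\ge0}(2+qm)2^{-m(1-q/\beta)}\le CN$.

\medskip\noindent\textbf{Step 3: the brackets.} Fix a set $B$ and an element $\mu'\in B$. Suppose that $x\le N^2$, and let $M$ be the smallest element of $\{1,2,4,\dots\}$ with $M\ge\sqrt x$. On $I_{M,i}$, the variable $u=\sqrt{xz}$ ranges over an interval of length at most one. Let $E_{i,j}(y)$ be the supremum of $|\partial_u^jF(u;y)|/j!$ on this interval. Lemma~\ref{lem:taylor} with $l=1$ gives $\sum_yE_{i,j}(y)\le C2^{-j}$. Taylor's formula at the left end of each interval gives, for every $\mu\in B$,
\[
g^\mu(x;y)\le g^{\mu'}(x;y)+\sum_i\Big[\eta_{M,i}\sum_{j<J_M}E_{i,j}(y)+\big(2\mu'(I_{M,i})+\eta_{M,i}\big)E_{i,J_M}(y)\Big].
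\]
The right-hand side does not depend on $\mu$, and its sum over $y$ is at most $1+C\delta_M$. This gives the claim, because $M\le2\sqrt{1+x}$.

If $x>N^2$, use only the masses of the cells at level $M=N$. The first bound of Lemma~\ref{lem:taylor} yields
\[
\sum_y\sup_{\mu\in B}g^\mu(x;y)\le\sum_i\big(\mu'(I_{N,i})+\eta_{N,i}\big)\Big(1+\frac{2\sqrt x}N\Big)\le4\Big(1+\frac{2\sqrt x}N\Big).
\]
The logarithm of the last expression is at most $C\ell_{N,q}(x)$. \qed

\subsection{From the conditional laws to the parameter}

Let $\bar X_k=\sum_{j\ge0}a_+^j(\omega_++Y_{k-1-j})$, so that $\PE\bar X_k\le C$. We have
\begin{equation}\label{eq:filter}
x_k^\vartheta=\sum_{j=0}^{k-1}a^j\big(\omega+Y_{k-1-j}\one_{j<k-1}\big),\qquad0\le X_k-x_k^{\vartheta_\star}\le a_+^{k-1}X_1 .
\end{equation}
Both $x_k^\vartheta$ and $X_k$ lie in $[\omega_-,\bar X_k]$. By the Cauchy--Schwarz inequality, uniformly on $\Tset$,
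\[
\Big|\nabla_\vartheta\sqrt{x_k^\vartheta}\Big|^2\le C+C\sum_{j<k-1}j^2a_+^jY_{k-1-j}.
\]
Therefore, with high probability, for all $\vartheta,\vartheta'\in\Tset$,
\begin{equation}\label{eq:lip}
\sum_{k=1}^n\Big(\sqrt{x_k^\vartheta}-\sqrt{x_k^{\vartheta'}}\Big)^2\le Cn|\vartheta-\vartheta'|^2,\qquad
\sum_{k=1}^n\Big(\sqrt{x_k^{\vartheta_\star}}-\sqrt{X_k}\Big)^2\le C .
\end{equation}
The joint convexity of $h^2$ and its explicit value for two Poisson laws give
\begin{equation}\label{eq:hx}
h^2(g^\mu(x),g^\mu(x'))\le m_1(\mu)(\sqrt x-\sqrt{x'})^2 .
\end{equation}

\begin{lemma}\label{lem:ident}
Write $d_\mu(t)=h(g^\mu(t),g^{\mu_\star}(t))$ and $\varepsilon_n(\theta)=H_n(\theta)+n^{-1/2}$, and fix $L'>0$. With high probability, the following assertions hold for all $\theta\in\Theta$ simultaneously.
\begin{enumerate}[label=(\roman*)]
\item $|\vartheta-\vartheta_\star|\le CH_n(\theta)$.
\item $R_n(t)\,d_\mu^2(t)\le Cn\,\varepsilon_n^2(\theta)$ for all $t>0$.
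\item If $\kappa<\infty$ and $m_2(\mu)\le L'$, then $\W(\mu,\mu_\star)\le C\varepsilon_n(\theta)^{1/\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an integer $K$. Call $k\le n-3$ \emph{good} if $\bar X_k\le K$ and $(Y_k,Y_{k+1},Y_{k+2})=(0,K+1,0)$. By Markov's inequality, at least half of the indices satisfy $\bar X_k\le K$, except with probability $C/K$. For such an index, \eqref{eq:mass} shows that the pattern has probability at least $c_K>0$ given $\mcf_{k-1}$. The indicators of goodness, centered by their conditional means given $\mcf_{k-1}$, are uncorrelated at lags of three or more. So with high probability there are at least $cn$ good indices. This event does not depend on $\theta$.

Let $h_k=h(g^\mu(x_k^\vartheta),g^{\mu_\star}(X_k))$. Some good $k$ then satisfies $\eta:=\sum_{i=0}^3h_{k+i}\le CH_n(\theta)$. Let $\Lambda_\mu(u)=\int\rme^{-uz}\mu(\rmd z)$. Applying \eqref{eq:cs} to $y\mapsto(1-\omega_-/x_j^\vartheta)^y$ gives, for every $j\le n$,
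\[
\big|\Lambda_\mu(\omega_-)-\Lambda_{\mu_\star}(\omega_-X_j/x_j^\vartheta)\big|\le2h_j .
\]
For $k\le j\le k+3$, both $X_j$ and $x_j^\vartheta$ lie in $[\omega_-,C]$. By \eqref{eq:mass}, $-\Lambda_{\mu_\star}'\ge c$ on bounded sets. Hence the four ratios $X_j/x_j^\vartheta$ differ by at most $C\eta$. With $\lambda=x_k^\vartheta/X_k\in[c,C]$, we get $x_j^\vartheta=\lambda X_j+O(\eta)$ for these $j$. Comparing the two recursions yields
\[
(\lambda\omega_\star-\omega)+\lambda(a_\star-a)X_{k+i}+(\lambda-1)Y_{k+i}=O(\eta),\qquad i=0,1,2 .
\]
We have $Y_k=Y_{k+2}=0$ and $X_{k+2}-X_k\ge1$. The cases $i=0,2$ therefore give $a_\star-a=O(\eta)$ and $\lambda\omega_\star-\omega=O(\eta)$. The case $i=1$ gives $\lambda-1=O(\eta)$, and (i) follows.

(ii) Use the triangle inequality, \eqref{eq:hx} for $\mu_\star$, \eqref{eq:lip} and (i). They give
\[
\sum_{k=1}^nd_\mu^2(x_k^\vartheta)\le2nH_n^2(\theta)+2\sum_{k=1}^n\Big(\sqrt{x_k^\vartheta}-\sqrt{X_k}\Big)^2\le Cn\,\varepsilon_n^2(\theta).
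\]
Now $x_k^\vartheta\ge Y_{k-1}$ for $k\ge2$, and $d_\mu$ is non-decreasing.

(iii) Write $\varepsilon=\varepsilon_n(\theta)$. By (ii) and Lemma~\ref{lem:count}(i), $d_\mu(2^j)\le C\varepsilon2^{\kappa j/2}$ when $2^{\kappa j}\le cn$. The same bound is trivial for larger $j$, since $\varepsilon\ge n^{-1/2}$ and $d_\mu\le\sqrt2$. As $\kappa>1$, Proposition~\ref{prop:inv} gives
\[
\W(\mu,\mu_\star)\le C\sum_{j\ge0}2^{-j/2}\big(1\wedge\varepsilon2^{\kappa j/2}\big)\le C\varepsilon^{1/\kappa}.\qedhere
\]
\end{proof}

\subsection{Convergence of the MLE}

Write $\hat x_k=x_k^{\hat\vartheta_n}$. We first bound the moments of $\hat\mu_n$, using the gradient characterization of the nonparametric MLE \cite{lindsay}.

\begin{lemma}\label{lem:mom}
For every $p\ge1$, we have $m_p(\hat\mu_n)\le(n\omega_-)^{-1}\sum_{k=1}^nY_k^p\,\hat x_k^{1-p}$.
\end{lemma}

\begin{proof}
Let $\pi_k(z)=g^{\delta_z}(\hat x_k;Y_k)/g^{\hat\mu_n}(\hat x_k;Y_k)$, so that $\int\pi_k\,\rmd\hat\mu_n=1$. Differentiating the log-likelihood from $\hat\mu_n$ towards $\delta_z$ shows that $\sum_k\pi_k(z)\le n$ for all $z$. Equality therefore holds $\hat\mu_n$-almost everywhere. At a point $z>0$ of equality the derivative in $z$ vanishes, that is, $\sum_k\pi_k(z)(Y_k-\hat x_kz)=0$. So $z$ is the average of the $Y_k/\hat x_k$ with weights $\pi_k(z)\hat x_k$. By Jensen's inequality,
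\[
n\omega_-z^p\le z^p\sum_k\pi_k(z)\hat x_k\le\sum_k\pi_k(z)Y_k^p\hat x_k^{1-p}.
\]
This also holds at $z=0$. Integrate with respect to $\hat\mu_n$.
\end{proof}

The next lemma is a martingale form of the classical argument based on square roots of likelihood ratios; see \cite{ws,vdg}.

\begin{lemma}\label{lem:hell}
Let $p,q$ be as in Proposition~\ref{prop:br}, and let $N=N_n$ be a deterministic power of two. If $m_p(\hat\mu_n)=O_P(1)$, then
\[
H_n^2(\hat\theta_n)=O_P\Big(\frac{N+\ln n}n+\sup_{\thv\in\Theta_\kappa}\PE\,\ell_{N,q}(\bar X_1)\Big).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$, and choose $L'$ such that $m_p(\hat\mu_n)\le L'$ with probability at least $1-\delta$. Let $B$ be a set of the partition of Proposition~\ref{prop:br}. Let $\vartheta$ be a point of the grid of mesh $n^{-2}$ in $\Tset$ that contains $(\omega_-,a_-)$. Define the $\mcf_{k-1}$-measurable quantities
\[
u_k(y)=\sup_{\mu\in B}g^\mu(x_k^\vartheta;y),\quad g_k^\star=g^{\mu_\star}(X_k),\quad S_k=\sum_yu_k(y),\quad\alpha_k=\sum_y\sqrt{u_k(y)g_k^\star(y)} .
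\]
For $\mu\in B$, let $h_k=h(g^\mu(x_k^\vartheta),g_k^\star)$. Since $u_k\ge g^\mu(x_k^\vartheta)$, the squared $\ell^2$ distance between their square roots is at most $S_k-1$. So $\sum_y(\sqrt{u_k}-\sqrt{g_k^\star})^2\ge h_k^2/2-(S_k-1)$. Expanding the square, and using $S_k\ge1$ and $h_k^2\le2$, we get
\[
\alpha_k\le S_k-h_k^2/4\le S_k^2\,(1-h_k^2/4).
\]
The product $\prod_{k\le n}\alpha_k^{-1}\sqrt{u_k(Y_k)/g_k^\star(Y_k)}$ has expectation one. Apply Markov's inequality and a union bound over $\vartheta$ and $B$. With probability at least $1-\delta$, for every grid point $\vartheta$ and every $\mu$ with $m_p(\mu)\le L'$,
\begin{equation}\label{eq:basic}
\frac n4H_n^2(\vartheta,\mu)\le\frac12\sum_{k=1}^n\ln\frac{g_k^\star(Y_k)}{g^\mu(x_k^\vartheta;Y_k)}+C\sum_{k=1}^n\ell_{N,q}(\bar X_k)+C(N+\ln n)+\ln\frac1\delta .
\end{equation}

Let $\bar\vartheta$ be obtained by rounding both coordinates of $\hat\vartheta_n$ down to the grid. By \eqref{eq:filter}, $x_k^\vartheta$ is a polynomial in $\vartheta$ of degree at most $n$ with non-negative coefficients. Hence $1\le\hat x_k/x_k^{\bar\vartheta}\le\rme^{C/n}$. For $x\le x'$ we have $g^\mu(x';y)\le(x'/x)^yg^\mu(x;y)$. Use this to pass from $X_k$ to $x_k^{\vartheta_\star}$, then use the definition of the MLE, and then pass from $\hat x_k$ to $x_k^{\bar\vartheta}$. This gives
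\[
\sum_{k=1}^n\ln\frac{g_k^\star(Y_k)}{g^{\hat\mu_n}(x_k^{\bar\vartheta};Y_k)}\le\frac{X_1}{\omega_-}\sum_{k\ge1}a_+^{k-1}Y_k+\frac Cn\sum_{k=1}^nY_k=O_P(1).
\]
So \eqref{eq:basic} proves the claim for $(\bar\vartheta,\hat\mu_n)$. By \eqref{eq:lip} and \eqref{eq:hx}, replacing $\bar\vartheta$ by $\hat\vartheta_n$ changes $H_n$ by $O_P(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first two steps are common to (i) and (ii).

\medskip\noindent\textbf{Step 1: a preliminary rate.} Lemma~\ref{lem:mom} gives $m_1(\hat\mu_n)=O_P(1)$. Apply Lemma~\ref{lem:hell} with $p=1$, $q=1/4$ and $N\asymp n^{4/5}$. We have $\PE\,\ell_{N,1/4}(\bar X_1)\le CN^{-1/4}$. With Lemma~\ref{lem:ident}(i), this gives
\begin{equation}\label{eq:crude}
H_n(\hat\theta_n)+|\hat\vartheta_n-\vartheta_\star|=O_P(n^{-1/10}).
\end{equation}

\noindent\textbf{Step 2: higher moments.} With high probability, $X_k\le C\hat x_k$ for all $k\le n$. To see this, consider the sum \eqref{eq:filter} for $x_k^{\vartheta_\star}$. By \eqref{eq:crude}, the terms with $j\le(\ln n)^2$ are at most twice the corresponding terms of $\hat x_k$. The other terms add up to at most $Cna_+^{(\ln n)^2}\le1$. Finally, $X_k\le x_k^{\vartheta_\star}+X_1$ and $\hat x_k\ge\omega_-$.

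Take $p=\kappa+1$ in case (i) and $p=2$ in case (ii). Then $\PE[Y_k^p\mid X_k]\le CX_k^p$, so $\PE[Y_k^pX_k^{1-p}]\le C$. Lemma~\ref{lem:mom} gives $m_p(\hat\mu_n)=O_P(1)$. In particular $m_2(\hat\mu_n)=O_P(1)$.

\medskip\noindent\textbf{Step 3: proof of (i).} By Lemma~\ref{lem:tail},
\[
\PP(\bar X_1>t)\le\sum_{j\ge0}\PP\big(\omega_++Y_0>(1-\sqrt{a_+})\,a_+^{-j/2}t\big)\le Ct^{-\kappa}.
\]
Take $q=2\kappa+1/4$, so that $2\kappa<q<2p-3/2$. Then
\[
\PE\,\ell_{N,q}(\bar X_1)\le CN^{-2\kappa}\int_0^\infty u^{-\kappa}\,\rmd\ln(1+u^{q/2})\le CN^{-2\kappa}.
\]
Lemma~\ref{lem:hell} with $N\asymp n^{1/(2\kappa+1)}$ gives $H_n(\hat\theta_n)=O_P(n^{-\kappa/(2\kappa+1)})$. The other two rates follow from Lemma~\ref{lem:ident}(i) and (iii).

\medskip\noindent\textbf{Step 4: proof of (ii).} All bounds in this step hold with high probability. Let $t=t_n\asymp\ln n$ be as in Lemma~\ref{lem:count}(ii). By \eqref{eq:crude} and Lemma~\ref{lem:ident}(ii),
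\[
d_{\hat\mu_n}(t)\le Cn^{-1/20}\le C\rme^{-ct}.
\]
Since $\mu_\star([0,1])=1$, the law $g^{\mu_\star}(t)$ gives mass at most $\rme^{-ct}$ to $[2t,\infty)$. With \eqref{eq:cs} and \eqref{eq:pz}, this shows that $\hat\mu_n((4,\infty))\le C\rme^{-ct}$. Let $\mu'$ be the image of $\hat\mu_n$ under $z\mapsto z\wedge4$. As $m_2(\hat\mu_n)\le C$, there is $c_1>0$ such that
\[
\W(\hat\mu_n,\mu')+d_{\mu'}(t)\le C\rme^{-c_1t}.
\]
Under $g^\mu(t)$, the function $y\mapsto(1+\mathrm i\xi/t)^y$ has mean $\int\rme^{\mathrm i\xi z}\mu(\rmd z)$ and absolute second moment $\int\rme^{z\xi^2/t}\mu(\rmd z)$. So \eqref{eq:cs} gives
\[
\Big|\int\rme^{\mathrm i\xi z}(\mu'-\mu_\star)(\rmd z)\Big|\le C\rme^{-c_1t+2\xi^2/t}\le C\rme^{-c_1t/2}\qquad\text{for }|\xi|\le t\sqrt{c_1}/2 .
\]
A $1$-Lipschitz function on $[0,4]$ vanishing at zero has an even, $8$-periodic, $1$-Lipschitz extension. By Jackson's theorem, it is uniformly within $C/t$ of a trigonometric polynomial with frequencies in the above range. This polynomial has $O(t)$ coefficients, all bounded. Hence $\W(\mu',\mu_\star)\le C/t+Ct\rme^{-c_1t/2}\le C/\ln n$.
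\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants may now depend on $(\vartheta_0,\mu_0)$. We use the Hobby--Rice theorem \cite{hr}: given $m$ integrable functions on a bounded interval $I$, there is a function $\psi:I\to\{-1,1\}$, with at most $m$ sign changes, which is orthogonal to all of them. Let $\Psi$ be a primitive of $\psi$. On a piece of length $l$ where $\psi$ is constant, $\int|\Psi|\ge l^2/4$. Therefore
\begin{equation}\label{eq:hr}
\int_I|\Psi|\ge\frac{|I|^2}{4(m+1)} .
\end{equation}
Choose a compact interval $J\subset(0,\infty)$ and $c_0>0$ such that $\mu_0(\rmd z)\ge2c_0\,\rmd z$ on $J$. All the measures built below lie between $\mu_0/2$ and $3\mu_0/2$. For two such measures, bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(g^\mu(x),g^{\mu'}(x)\big)\le2\sum_y|g^\mu(x;y)-g^{\mu'}(x;y)| .
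\end{equation}

We compare chains with recursion parameter $\vartheta_0$, started from $X_{1-n}=\omega_0$. By \eqref{eq:couple}, the resulting law of $(Y_1,\dots,Y_n)$ is within $C(1-1/L)^n$ of the stationary one in total variation. The states of such a chain are stochastically smaller than the stationary state. The divergence between two laws of $(Y_{1-n},\dots,Y_n)$ is the sum of the $2n$ expected conditional divergences.

\medskip\noindent\textbf{Step 1: proof of \eqref{eq:lowW} for $\kappa<\infty$.} We follow Assouad's method; see \cite{tsybakov}. Fix an integer $q>2\kappa$, and split $J$ into $N=\lceil Kn^{1/(2\kappa+1)}\rceil$ equal intervals $I_i$. On $I_i$, take a Hobby--Rice function $\psi_i$ orthogonal to $(a_0+z)^\kappa$, to $z^{\kappa+1}$ and to $z^{j/2}$ for $0\le j<q$. Extend it by zero. For $\sigma\in\{-1,1\}^N$, set
\[
\mu_\sigma(\rmd z)=\mu_0(\rmd z)+c_0\sum_i\sigma_i\psi_i(z)\,\rmd z,\qquad\theta_\sigma=(\vartheta_0,\mu_\sigma).
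\]
The total mass and all integrals in \ref{A1} and \ref{B1} are unchanged, and $\W(\mu_\sigma,\mu_0)\le C/N$. So $\theta_\sigma\in\mathsf U_n$ if $K$ is large.

Let $\sigma$ and $\sigma'$ differ in one coordinate $i$. On $I_i$, the variable $\sqrt{xz}$ ranges over an interval of length at most $C\sqrt x/N$. If this bound is at most one, use Taylor's formula and Lemma~\ref{lem:taylor} with $l=1$. Otherwise use only that the perturbation has total mass $O(1/N)$. In both cases, \eqref{eq:kl} gives
\[
\mathrm{KL}\big(g^{\mu_\sigma}(x),g^{\mu_{\sigma'}}(x)\big)\le\frac CN\Big(1\wedge(x/N^2)^{q/2}\Big).
\]
By Lemma~\ref{lem:tail} and $q>2\kappa$, the total divergence is at most $CnN^{-2\kappa-1}$, which is at most $1/8$ for large $K$. By Pinsker's inequality, the stationary laws of the sample under $\theta_\sigma$ and $\theta_{\sigma'}$ are then within $1/2$ in total variation for large $n$.

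On $I_i$, the distribution function of $\mu_\sigma$ depends only on $\sigma_i$. By \eqref{eq:hr}, its two possible versions are at distance at least $c/N^2$ in $L^1(I_i)$. Let $\tilde\sigma_i$ select the version closer to the distribution function of $\tilde\mu_n$, and let $D=\#\{i:\tilde\sigma_i\ne\sigma_i\}$. Then $\W(\tilde\mu_n,\mu_\sigma)\ge cD/N^2$. If $\sigma$ is uniformly distributed, each coordinate is wrong with probability at least $1/4$. So $\PE^{\theta_\sigma}D\ge N/4$ for some $\sigma$. Since $D\le N$, we get $\PP^{\theta_\sigma}(D\ge N/8)\ge1/8$.

\medskip\noindent\textbf{Step 2: proof of \eqref{eq:lowH}.} Define an observable pseudo-distance by
\[
D_n^2(\theta,\theta')=\frac1n\sum_{k=1}^nh^2\big(g^\mu(x_k^\vartheta),g^{\mu'}(x_k^{\vartheta'})\big).
\]
By \eqref{eq:lip} and \eqref{eq:hx}, $|D_n(\theta,\thv)-H_n(\theta)|\le H_n(\thv)=O_P(n^{-1/2})$. Let $\hat\sigma$ minimize $\sigma\mapsto D_n(\tilde\theta_n,\theta_\sigma)$. When $\thv$ is one of the $\theta_\sigma$, we get $H_n(\theta_{\hat\sigma})\le2H_n(\tilde\theta_n)+O_P(n^{-1/2})$. By Lemma~\ref{lem:ident}(iii), with probability at least $15/16$,
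\[
\W(\mu_{\hat\sigma},\mu_\star)\le C\big(H_n(\tilde\theta_n)+n^{-1/2}\big)^{1/\kappa}.
\]
Apply Step~1 to the estimator $\mu_{\hat\sigma}$, and note that $n^{-1/2}=o(r_n^\kappa)$.

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:lowW} for $\kappa=\infty$.} Choose $s>0$ such that $\lambda:=a_0+\bar z(\rme^s-1)/s<1$. For a mixing law on $[0,\bar z]$, we have $\PE\,\rme^{s\Phi_1(x)}\le\rme^{s\omega_0+\lambda sx}$. Jensen's inequality and induction give $\PE\,\rme^{sX_k}\le\rme^{s\omega_0/(1-\lambda)}$ for the chain started at $\omega_0$.

Shrink $J$ so that $\{\sqrt z:z\in J\}$ has length $l_0$ with $9l_0^2\le s$. Let $q=\lceil2\log_2n\rceil$, and take a Hobby--Rice function $\psi$ on $J$ orthogonal to $z^{j/2}$ for $0\le j<q$. Set $\mu_\pm(\rmd z)=\mu_0(\rmd z)\pm c_n\psi(z)\,\rmd z$. By \eqref{eq:hr}, we can choose $c_n\in(0,c_0]$ such that $\W(\mu_+,\mu_-)=c/\ln n$ with a fixed $c\le1$. Both parameters then belong to $\mathsf U_n$. Taylor's formula, Lemma~\ref{lem:taylor} with $l=l_0\sqrt x$, and \eqref{eq:kl} give
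\[
\mathrm{KL}\big(g^{\mu_+}(x),g^{\mu_-}(x)\big)\le C2^{-q}\rme^{sx}.
\]
The total divergence is at most $Cn2^{-q}\to0$. So the two laws of the sample merge in total variation. Under one of them, $\tilde\mu_n$ is at distance at least $c/(2\ln n)$ from the true mixing law with probability at least $1/2-o(1)$. \qed

\end{document}
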